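\documentclass{amsart}
\usepackage{amssymb,amsmath,bm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problemP}{Problem $\mathcal P$}
\newtheorem*{problemC}{Problem $\mathscr C_\beta$}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\V}{\bm V}
\newcommand{\U}{\bm U}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Sharp rates for the Optimal Interface Method]{The Optimal Interface Method for Two-Body Contact Problems: Identification of the $\Gamma$-limit and Sharp Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

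\begin{abstract}
Liu and Piersanti approximate the contact of two linearly elastic bodies by an optimal control problem. The control is a surface separating the bodies, and its curvature is charged with a weight $\beta$. Their main theorem asserts $\Gamma$-convergence, and weak convergence of the optimal states, as $\beta\to0$.

We prove that the states converge in $H^1$ at the rate $\beta^{1/6}|\log\beta|^{1/3}$ for Lipschitz bodies satisfying a transversality condition, which all pairs of convex bodies satisfy. Nothing is assumed about the coincidence set, or about the regularity of the solution near it. For bodies bounded by two Lipschitz graphs and a vertical wall, we remove the logarithm and show that the rate $\beta^{1/6}$ is optimal.

We also identify the $\Gamma$-limit for general Lipschitz bodies. Without transversality it can differ from the contact energy, so the theorem of Liu and Piersanti needs an additional hypothesis. Even when the states have the expected limit, they can then converge arbitrarily slowly.

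\smallskip
\noindent\textbf{MSC 2020.} 49J40, 49J45, 74B05, 74M15.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The mathematical theory of unilateral contact goes back to Signorini's problem, which was solved by Fichera~\cite{Fi} and became a model case for the variational inequalities of Lions \& Stampacchia~\cite{LiS}. Control problems in which the control is the obstacle itself were studied, for scalar states, by Adams, Lenhart and Yong~\cite{ALY}.

Liu and Piersanti~\cite{LP} recently brought these two subjects together. They place the graph of a function $\psi$ between two elastic bodies, let it act as an obstacle for both, and minimise the elastic energy plus $\frac\beta2\|\Delta\psi\|_{L^2}^2$. Their main result, Theorem~4.5 in~\cite{LP}, states that the resulting functionals $\Gamma$-converge to the energy of the two-body contact problem, and that the optimal states $\bu_\beta$ converge weakly to its solution $\bu_0$. It gives no rate, and we know of no later work that does.

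Hinterm\"uller, Rautenberg and R\"osel~\cite{HRR} showed that the consistency of regularisations of this kind depends on the density of regular elements in the constraint set, and that density can fail. Limits of unilateral constraints are classically described through capacity (cf.\ Dal Maso~\cite{DM}). A rate requires a quantitative form of density, and two difficulties arise. First, the constraint couples whole vertical fibres of two Lipschitz bodies, so contact may occur at edges, on vertical walls or in the interior. Second, a surface of controlled curvature must be fitted between two envelopes that may touch and need not be continuous.

\subsection*{Novelties and main results}
Let $\mathcal G_\beta$ denote the optimal cost minus the minimal contact energy. Our transversality condition (T) asks that, on each vertical line meeting both bodies, the two bodies have inward directions with a common horizontal component.

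\begin{itemize}
\item[$(1)$] The \textbf{main result} (Theorem~\ref{th:rate}) is that, under (T),
\[
\mathcal G_\beta\le C\beta^{1/3}|\log\beta|^{2/3},\qquad \|\bu_\beta-\bu_0\|_{H^1}\le C\beta^{1/6}|\log\beta|^{1/3}.
\]
The optimal interfaces converge in $L^2$ on the coincidence set at the second of these rates. The logarithms disappear for \emph{slabs}, that is, bodies bounded by two Lipschitz graphs and a vertical wall. Apart from (T), every hypothesis of the general estimate is already made or used in~\cite{LP}, and the assumption made there that the bodies are vertical graphs is not needed.
\item[$(2)$] The rates $\beta^{1/3}$ and $\beta^{1/6}$ for slabs are \textbf{optimal}: they cannot be multiplied by any factor tending to zero, even for smooth forces (Theorem~\ref{th:sharp}).
\item[$(3)$] Without (T), the functionals converge in the sense of Mosco to an \textbf{explicit capacitary limit}, and the states converge strongly to its minimiser (Theorem~\ref{th:limit}). There are bodies satisfying all the hypotheses of~\cite{LP} for which this minimiser is not $\bu_0$. Thus \emph{Theorem~4.5 in~\cite{LP} is false as stated}. For other such bodies, the convergence to $\bu_0$ is slower than any prescribed rate (Theorem~\ref{th:counter}). Adding (T) restores the statement (Theorem~\ref{th:cons}).
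\end{itemize}

Several of our tools adapt known ideas. The comparison of a minimiser with its inward translates is due to Savar\'e~\cite{Sa}, and mollifiers of variable step were applied to density questions in~\cite{HPR}. The interface of Section~\ref{sec:I} is the value function of a stopping game in the sense of Dynkin~\cite{Dy}, and we estimate it by a discrete form of the Lewy--Stampacchia inequality~\cite{LeS}. This plays the role that Ilmanen's insertion lemma~\cite{FZ} has for pointwise bounds. Lemma~\ref{lem:one} contains a special case of the truncation theorem of Bourdaud \& Meyer~\cite{BM} and Oswald~\cite{Os}.

\subsection*{Structure of the paper}
Section~\ref{sec:pre} fixes the notation and lists the results that we quote. Section~\ref{sec:limit} states the two problems and identifies the limit. Section~\ref{sec:T} introduces transversality and derives the regularity of $\bu_0$. Sections~\ref{sec:I} and~\ref{sec:II} construct separating interfaces, first in general and then for slabs. The rates are proved in Section~\ref{sec:rate}, and the examples are given in Section~\ref{sec:ex}.

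\section{Geometrical and Analytical Preliminaries}\label{sec:pre}

We write $x=(\xi,x_3)\in\R^2\times\R$ and $\pi x=\xi$, and we say that $x$ lies \emph{above} $\xi$. Functions of $\xi$ are also regarded as functions of $x$. The index $\alpha$ ranges over $\{1,2\}$, and $\{F\}^\pm=\max\{\pm F,0\}$. Lipschitz domains are bounded and connected. The constants $c,C>0$ may depend on the bodies and on the forces, but never on a parameter that tends to zero or to infinity.

The bodies are Lipschitz domains $\Omega_1,\Omega_2\subset\R^3$ with $x_3>0$ on $\overline\Omega_1$ and $x_3<0$ on $\overline\Omega_2$. We set
\[
P_\alpha=\pi(\Omega_\alpha),\qquad \omega=P_1\cap P_2,\qquad Q=\overline P_1\cap\overline P_2,\qquad I_\alpha(\xi)=\{t;\ (\xi,t)\in\Omega_\alpha\}.
\]
We assume that $\omega\ne\emptyset$, and we fix a Lipschitz domain $\kappa\supset\overline P_1\cup\overline P_2$. The body $\Omega_\alpha$ is clamped on a closed set $\Gamma_\alpha\subset\partial\Omega_\alpha$ of positive area. Let $\V$ be the space of pairs $\bv=(\bv^{(1)},\bv^{(2)})$ such that $\bv^{(\alpha)}\in H^1(\Omega_\alpha;\R^3)$ has zero trace on $\Gamma_\alpha$, and let $\|\cdot\|$ be its $H^1$ norm. We assume that pairs which are continuous up to the boundary and vanish on $\Gamma_\alpha$ are dense in $\V$. This property, which is also used in~\cite{LP}, holds when $\Gamma_\alpha$ is the closure of a relatively open set with Lipschitz relative boundary~\cite{DZ}. It plays no role in the proof of the rates.

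Given constants $\lambda_\alpha\ge0$, $\mu_\alpha>0$ and forces $\bm f^{(\alpha)}\in L^2(\Omega_\alpha;\R^3)$, the energy is
\[
E(\bv)=\sum_\alpha\int_{\Omega_\alpha}\Big(W_\alpha(\bm e(\bv^{(\alpha)}))-\bm f^{(\alpha)}\cdot\bv^{(\alpha)}\Big)\dd x,\qquad W_\alpha(\bm e)=\frac{\lambda_\alpha}2(\operatorname{tr}\bm e)^2+\mu_\alpha|\bm e|^2,
\]
where $\bm e(\cdot)$ is the symmetric gradient. By Korn's inequality, the associated bilinear form $\mathcal A$ satisfies
\begin{equation}\label{eq:korn}
E(\bv+\bw)=E(\bv)+E'(\bv)[\bw]+\tfrac12\mathcal A(\bw,\bw),\qquad c\|\bw\|^2\le\mathcal A(\bw,\bw)\le C\|\bw\|^2.
\end{equation}
The \emph{heights} of $\bv$ are the functions $y_\alpha=x_3+v_3^{(\alpha)}$ on $\Omega_\alpha$.

Functions in $H^1$ are represented so as to be continuous along almost every vertical fibre. For $Y\in H^1(\R^3)$, let $Y^\sharp(\xi)=\sup_t|Y(\xi,t)|$. The one-dimensional inequality $\sup|F|^2\le2\|F\|_{L^2(\R)}\|F'\|_{L^2(\R)}$ gives, for measurable $A\subset\R^2$,
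\begin{equation}\label{eq:sharp}
\|Y^\sharp\|_{L^2(A)}^2\le2\|Y\|_{L^2(A\times\R)}\|\partial_3Y\|_{L^2(A\times\R)}.
\end{equation}

We need two Besov spaces. For $j\ge0$, let $Y^j$ be the part of $Y\in L^2(\R^3)$ with frequencies of modulus in $[2^j-1,2^{j+1}-1)$. Then $Y\in B^{3/2}_{2,\infty}(\R^3)$ means that $\sup_j2^{3j/2}\|Y^j\|_{L^2}<\infty$. This space is contained in $H^s$ for $s<3/2$, hence in $W^{1,p}$ for $2\le p<3$. Next, let $P$ be either $\R^2$ or a planar Lipschitz domain. For $h\in\R^2$, put
\[
\delta_h^2F(\xi)=F(\xi+h)-2F(\xi)+F(\xi-h),\qquad P^h=\{\xi;\ [\xi-h,\xi+h]\subset P\}.
\]
We denote by $\mathcal Z(P)$ the space of $F\in L^2(P)$ such that $\|\delta_h^2F\|_{L^2(P^h)}\le C|h|$ for all $h$. This is the intrinsic form of $B^1_{2,\infty}(P)$.

The following results are quoted. Capacity refers to $H^1(\R^3)$, and ``q.e.'' means outside a set of zero capacity.
\begin{itemize}
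\item[(F1)] A Lipschitz domain has a linear extension operator that is bounded on $H^1$ and on $H^2$ (Chapter~VI of~\cite{St}).
\item[(F2)] Every element of $\mathcal Z(P)$ is the restriction of an element of $\mathcal Z(\R^2)$ (see~\cite{JS,Di}).
\item[(F3)] For $y\in H^1(\Omega_\alpha)$, the averages of $y$ over $\Omega_\alpha\cap B(x;s)$ have a finite limit $\tilde y(x)$ as $s\to0$, for q.e.\ $x\in\overline\Omega_\alpha$. If $y_n\to y$ in $H^1(\Omega_\alpha)$, then $\tilde y_n\to\tilde y$ q.e.\ along a subsequence. This follows by (F1) from the results on $\R^3$ in Chapters~2 and~6 of~\cite{AH}.
\item[(F4)] If $Z$ has zero capacity, there are continuous functions $g_k\ge0$ with $\sum_k\|g_k\|_{H^1(\R^3)}<\infty$ and $\sum_kg_k=\infty$ on $Z$. Indeed, some non-negative $L^2$ function has a first order Bessel potential that is infinite on $Z$ (Chapter~2 of~\cite{AH}). It suffices to split that function into bounded non-negative pieces with summable $L^2$ norms.
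\end{itemize}

\section{The Optimal Interface Method and its Limit for General Lipschitz Bodies}\label{sec:limit}

Let $\U$ be the closed convex set of those $\bv\in\V$ whose heights satisfy
\[
y_1(\xi,s)\ge y_2(\xi,t)\quad\text{for a.a.\ }\xi\in\omega\text{ and all }s\in I_1(\xi),\ t\in I_2(\xi).
\]
An \emph{admissible interface} is a function $\psi\in H^2_0(\kappa)$ with $\psi\le x_3$ on $\Gamma_1$ and $\psi\ge x_3$ on $\Gamma_2$. It \emph{separates} $\bv$ if $\psi\le y_1$ a.e.\ in $\Omega_1$ and $\psi\ge y_2$ a.e.\ in $\Omega_2$. Up to a constant factor in $\beta$, the two problems of~\cite{LP} are the following.

\begin{problemP}
Find $\bu_0$ minimising $E$ over $\U$.\hfill$\blacksquare$
\end{problemP}

\begin{problemC}
Find $(\bu_\beta,\psi_\beta)$ minimising $E(\bv)+\frac\beta2\|\Delta\psi\|_{L^2(\kappa)}^2$ over all $\bv\in\V$ and all admissible interfaces $\psi$ that separate $\bv$.\hfill$\blacksquare$
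\end{problemC}

Both problems are uniquely solvable, by strict convexity and coercivity. The marginal functional is
\[
\mathcal F_\beta(\bv)=E(\bv)+\inf\Big\{\frac\beta2\|\Delta\psi\|_{L^2(\kappa)}^2;\ \psi\text{ is admissible and separates }\bv\Big\}.
\]
It is finite on a convex set $\U_{\rm sep}\subset\U$ that does not depend on $\beta$. With $\bw=\bu_\beta-\bu_0$, we have
\begin{equation}\label{eq:gap}
\mathcal G_\beta:=\mathcal F_\beta(\bu_\beta)-E(\bu_0)=E'(\bu_0)[\bw]+\frac12\mathcal A(\bw,\bw)+\frac\beta2\|\Delta\psi_\beta\|_{L^2(\kappa)}^2,
\end{equation}
and the three terms on the right are non-negative.

For $\bv\in\V$, let $\tilde y_\alpha$ be given by (F3) on $\overline\Omega_\alpha\setminus\Gamma_\alpha$ and by $x_3$ on $\Gamma_\alpha$. We define $\U_*$ as the set of $\bv\in\V$ for which there are sets $Z_\alpha\subset\overline\Omega_\alpha\setminus\Gamma_\alpha$ of zero capacity such that
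\begin{equation}\label{eq:Ustar}
\tilde y_1(x)\ge\tilde y_2(x')\quad\text{whenever }x\in\overline\Omega_1\setminus Z_1,\quad x'\in\overline\Omega_2\setminus Z_2,\quad \pi x=\pi x'.
\end{equation}
This constraint acts above all of $Q$, which may be larger than $\overline\omega$.

\begin{lemma}\label{lem:closure}
The set $\U_*$ is the closure of $\U_{\rm sep}$ in $\V$.
\end{lemma}
\begin{proof}
We proceed in three steps.

$(i)$ \emph{Limits of separated pairs belong to $\U_*$.} Admissible interfaces are continuous. Hence, if $\psi$ separates $\bv$, then $\tilde y_1\ge\psi$ q.e.\ on $\overline\Omega_1$ and everywhere on $\Gamma_1$, and symmetrically for $\tilde y_2$. Thus $\U_{\rm sep}\subset\U_*$. The set $\U_*$ is closed by (F3).

$(ii)$ \emph{Each $\bv\in\U_*$ is a limit of pairs whose heights are continuous, equal $x_3$ on $\Gamma_\alpha$, and satisfy~\eqref{eq:Ustar} strictly with $Z_\alpha=\emptyset$.} Choose $\phi_{\alpha,k}$ continuous on $\overline\Omega_\alpha$, equal to $x_3$ on $\Gamma_\alpha$, with $\|\phi_{\alpha,k}-y_\alpha\|_{H^1}\le2^{-k}$. After passing to a subsequence and enlarging $Z_\alpha$, we have $\phi_{\alpha,k}\to\tilde y_\alpha$ outside $Z_\alpha$.

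Let $g_{\alpha,k}$ be given by (F4) for $Z_\alpha$. We may assume that these functions vanish on $\Gamma_\alpha$. Indeed, $Z_\alpha$ is a countable union of sets at positive distance from $\Gamma_\alpha$, and for each such set we can multiply the series by a cut-off and by a small constant. Define
\[
s_{\alpha,n,j}=\sum_{k=n}^j\big(|\phi_{\alpha,k+1}-\phi_{\alpha,k}|+g_{\alpha,k}\big).
\]
Then $\sup_j\|s_{\alpha,n,j}\|_{H^1}\to0$ as $n\to\infty$. For fixed $n$, consider the continuous functions
\[
(\phi_{1,n}+s_{1,n,j})(x)-(\phi_{2,n}-s_{2,n,j})(x')
\]
on the compact set $\{(x,x')\in\overline\Omega_1\times\overline\Omega_2;\ \pi x=\pi x'\}$. They increase with $j$. Their limit is $+\infty$ if $x\in Z_1$ or $x'\in Z_2$, and it is at least $\tilde y_1(x)-\tilde y_2(x')\ge0$ otherwise. By compactness, they exceed $-1/n$ everywhere for some $j=j(n)$.

Let $\bv_n$ have the horizontal components of $\bv$ and the heights $\phi_{1,n}+s_{1,n,j(n)}$ and $\phi_{2,n}-s_{2,n,j(n)}$. Put $\delta_0=\min_{\overline\Omega_1}x_3-\max_{\overline\Omega_2}x_3>0$ and $\theta_n=1/(n\delta_0)$. For large $n$, the difference of the heights of $(1-\theta_n)\bv_n$ exceeds $-(1-\theta_n)/n+\theta_n\delta_0>0$. Moreover, $(1-\theta_n)\bv_n\to\bv$.

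$(iii)$ \emph{The pairs in $(ii)$ belong to $\U_{\rm sep}$.} For each $\xi\in\overline P_1\cup\overline P_2$, some constant is strictly smaller than $y_1$ and strictly larger than $y_2$ at all points of the respective closed bodies above $\xi$. By compactness, the same constant works near $\xi$. A partition of unity gives $\psi\in C_c^\infty(\kappa)$ with $\psi<y_1$ on $\overline\Omega_1$ and $\psi>y_2$ on $\overline\Omega_2$. This $\psi$ is admissible.
\end{proof}

Recall that Mosco convergence~\cite{Mo} consists of the $\liminf$ inequality along weakly convergent sequences and the existence of strongly convergent recovery sequences.

\begin{theorem}\label{th:limit}
As $\beta\to0$, the functionals $\mathcal F_\beta$ converge in the sense of Mosco to the functional equal to $E$ on $\U_*$ and to $+\infty$ elsewhere. If $\bu_*$ minimises $E$ over $\U_*$, then $\bu_\beta\to\bu_*$ strongly in $\V$ and $\beta\|\Delta\psi_\beta\|_{L^2}^2\to0$.
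\end{theorem}
\begin{proof}
By Lemma~\ref{lem:closure}, the set $\U_*$ is closed and convex, hence weakly closed. The $\liminf$ inequality follows from the weak lower semicontinuity of $E$. Since $\mathcal F_\beta\to E$ pointwise on $\U_{\rm sep}$, the same lemma and a diagonal argument provide recovery sequences. In particular, $\mathcal F_\beta(\bu_\beta)\to E(\bu_*)$. Finally, \eqref{eq:korn} and the minimality of $\bu_*$ give
\[
c\|\bu_\beta-\bu_*\|^2+\frac\beta2\|\Delta\psi_\beta\|_{L^2}^2\le\mathcal F_\beta(\bu_\beta)-E(\bu_*).\qedhere
\]
\end{proof}

\section{Consistency and Regularity for Transversal Bodies}\label{sec:T}

A vector $X$ \emph{points into} an open set $\Omega$ at $x\in\overline\Omega$ if there is $r>0$ such that $x'+sX'\in\Omega$ whenever $x'\in\overline\Omega$, $|x'-x|<r$, $|X'-X|<r$ and $0<s<r$. This condition is open in $(x,X)$. Taking two successive steps shows that the vectors pointing into $\Omega$ at $x$ form a convex cone. The cone is non-empty when $\Omega$ is Lipschitz.

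In Sections~\ref{sec:T}--\ref{sec:rate} we assume the following two conditions. The first is the separation property of~\cite{LP}.
\begin{itemize}
\item[(S)] The sets $\overline\omega$ and $\pi(\Gamma_1\cup\Gamma_2)$ are disjoint.
\item[(T)] For every $\xi\in Q$ there is $d\in\R^2$ such that, for each $\alpha$ and each $x\in\overline\Omega_\alpha$ above $\xi$, some vector $(d,\tau)$ points into $\Omega_\alpha$ at $x$. The number $\tau$ may depend on $x$.
\end{itemize}

\begin{remark}\label{rem:T}
Convex bodies satisfy (T). Indeed, fix $\xi_*\in\omega$ and points $x_\alpha\in\Omega_\alpha$ above it. Then $x_\alpha-x$ points into $\Omega_\alpha$ at $x$ and has horizontal component $\xi_*-\xi$.

We call $\Omega_\alpha$ a \emph{slab} if $P_\alpha$ is a Lipschitz domain and
\[
\Omega_\alpha=\{(\xi,t);\ \xi\in P_\alpha,\ a_\alpha(\xi)<t<b_\alpha(\xi)\},
\]
where $a_\alpha,b_\alpha$ are Lipschitz and $a_\alpha<b_\alpha$ on $\overline P_\alpha$. Two slabs satisfy (T) if $P_1$ and $P_2$ have a common inward direction at each point of $\partial P_1\cap\partial P_2$. One takes $\tau$ large and positive on the lower graphs, and large and negative on the upper ones.
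\end{remark}

\begin{lemma}\label{lem:fields}
There are finitely many open discs $B_i$ covering $Q$, with $\overline B_i\subset\kappa\setminus\pi(\Gamma_1\cup\Gamma_2)$, vectors $d_i\in\R^2$, non-negative functions $\eta_i\in C_c^\infty(B_i)$, an open set $N\supset Q$ such that $\eta:=\sum_i\eta_i=1$ on $\overline N$, fields $X_\alpha\in C_c^\infty(\R^3;\R^3)$ and numbers $r,L>0$ with the following properties.
\begin{itemize}
\item[$(a)$] For each $x\in\overline\Omega_\alpha$ above $B_i$ there is $\tau\in[-L,L]$ such that $x+s((d_i,\tau)+z)\in\Omega_\alpha$ for $|z|<2r$ and $0<s<r$.
\item[$(b)$] For each $x\in\overline\Omega_\alpha$ we have $x+s(X_\alpha(x)+z)\in\Omega_\alpha$ for $|z|<2r$ and $0<s<r$. If $x$ lies above $N$, then $\pi X_\alpha(x)=d(\pi x)$, where $d:=\sum_i\eta_id_i$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\xi$ and $d$ as in (T), we have $\xi+sd\in\omega$ for small $s>0$. Hence $Q=\overline\omega$, and $Q$ avoids $\pi(\Gamma_1\cup\Gamma_2)$ by (S). Cover the part of $\overline\Omega_\alpha$ above $\xi$ by finitely many balls from the definition of an inward vector. These balls also cover the part above a small disc around $\xi$. A finite cover of $Q$ by such discs gives $(a)$, with vectors $(d_i,\tau)$ pointing inwards at $x$. We then choose $\eta_i$ and $N$.

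Let $x_0\in\overline\Omega_\alpha$. If $x_0$ lies above $\overline N$, convexity of the cone and openness show that a field $x\mapsto(d(\pi x),\tau_0)$ points inwards near $x_0$. Otherwise, a constant field points inwards on a neighbourhood of $x_0$ that avoids $\pi^{-1}(\overline N)$. A partition of unity combines these fields into $X_\alpha$. By compactness, $(b)$ holds after decreasing $r$.
\end{proof}

Let $\chi_\alpha\in C_c^\infty(\R^3;[0,1])$ vanish near $\Gamma_\alpha$ and equal $1$ near the part of $\overline\Omega_\alpha$ above $\bigcup_i\overline B_i$. Let $\varrho\in C_c^\infty(\R^3)$ be a probability density supported in $\{|z|<r\}$. For $|z|\le r$ and small $\eps>0$, define
\[
T_\alpha x=x+\eps\chi_\alpha(x)(X_\alpha(x)+z),\qquad (R_{\eps,z}\bv)^{(\alpha)}=\bv^{(\alpha)}\circ T_\alpha+T_\alpha-\mathrm{id},\qquad R_\eps\bv=\int R_{\eps,z}\bv\,\varrho(z)\dd z.
\]
Each $T_\alpha$ is a diffeomorphism of $\R^3$ with $|\nabla T_\alpha-I|\le C\eps$ and $T_\alpha\Omega_\alpha\subset\Omega_\alpha$. The heights of $R_{\eps,z}\bv$ are $y_\alpha\circ T_\alpha$. Both bodies undergo the same horizontal motion above $N$:
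\begin{equation}\label{eq:common}
\pi T_\alpha x=\xi+\eps(d(\xi)+\pi z)\quad\text{for }x\in\overline\Omega_\alpha\text{ above }\xi\in N.
\end{equation}
Where $\chi_\alpha=1$, the height of $R_\eps\bv$ is the function
\begin{equation}\label{eq:moll}
G_\alpha(x+\eps X_\alpha(x)),\qquad G_\alpha(x'):=\int y_\alpha(x'+\eps z)\varrho(z)\dd z,
\end{equation}
which is smooth up to the boundary.

\begin{lemma}\label{lem:shift}
The map $R_{\eps,z}$ sends $\U$ into $\U$. For all $\bv\in\V$, we have $\|R_{\eps,z}\bv-\bv\|_{L^2}\le C\eps(1+\|\bv\|)$ and
\begin{equation}\label{eq:shift}
E(R_{\eps,z}\bv)+\sum_\alpha\int_{\Omega_\alpha\setminus T_\alpha\Omega_\alpha}W_\alpha(\bm e(\bv^{(\alpha)}))\dd x\le E(\bv)+C\eps(1+\|\bv\|^2).
\end{equation}
\end{lemma}
\begin{proof}
The boundary conditions are preserved because $T_\alpha=\mathrm{id}$ near $\Gamma_\alpha$, and the constraint is preserved by~\eqref{eq:common}. The $L^2$ estimate follows by integrating the derivative with respect to $\eps$, and it controls the change in the work of the forces. By the chain rule,
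\[
W_\alpha\big(\bm e((R_{\eps,z}\bv)^{(\alpha)})\big)\le\Big(W_\alpha(\bm e(\bv^{(\alpha)}))+C\eps(1+|\nabla\bv^{(\alpha)}|^2)\Big)\circ T_\alpha.
\]
Integrating and changing variables, with Jacobian $1+O(\eps)$, gives~\eqref{eq:shift}.
\end{proof}

\begin{theorem}\label{th:cons}
Under \textup{(S)} and \textup{(T)} we have $\U_*=\U$. Hence the Mosco limit of $\mathcal F_\beta$ is the energy of Problem~$\mathcal P$, and $\bu_\beta\to\bu_0$ strongly in $\V$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:closure} gives $\U_*\subset\U$. Let $\bv\in\U$, and let $x\in\overline\Omega_1$ and $x'\in\overline\Omega_2$ lie above the same point. By~\eqref{eq:common}, we have $y_1(T_1x)\ge y_2(T_2x')$ for a.a.\ $z$. Integrating in $z$ and using the continuity of~\eqref{eq:moll}, we obtain $R_\eps\bv\in\U_*$. These pairs are bounded in $\V$ and converge to $\bv$ in $L^2$. Since $\U_*$ is weakly closed, it contains $\bv$. Theorem~\ref{th:limit} gives the remaining assertions.
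\end{proof}

\emph{From now on, $y_1$ and $y_2$ denote the heights of $\bu_0$.}

\begin{lemma}\label{lem:reg}
$(a)$ If $\zeta\in C^\infty(\R^3)$ vanishes near $\Gamma_\alpha$, then $\zeta y_\alpha$ has an extension in $B^{3/2}_{2,\infty}(\R^3)$, supported in any prescribed neighbourhood of $\overline\Omega_\alpha\cap\supp\zeta$.

$(b)$ For all $s>0$,
\[
\int_{\{x\in\Omega_\alpha;\ \dist(x,\partial\Omega_\alpha)\le s\}}|\partial_3(\eta y_\alpha)|^2\dd x\le Cs.
\]
\end{lemma}
\begin{proof}
Since $R_{\eps,z}\bu_0\in\U$, we have $E(R_{\eps,z}\bu_0)\ge E(\bu_0)+c\|R_{\eps,z}\bu_0-\bu_0\|^2$. Combined with~\eqref{eq:shift}, this yields, uniformly in $z$,
\begin{equation}\label{eq:two}
\|y_\alpha\circ T_\alpha-y_\alpha\|_{H^1(\Omega_\alpha)}^2+\int_{\Omega_\alpha\setminus T_\alpha\Omega_\alpha}|\bm e(\bu_0^{(\alpha)})|^2\dd x\le C\eps.
\end{equation}

$(a)$ Choose $\chi_\alpha$ equal to $1$ also on an open neighbourhood $O$ of $\overline\Omega_\alpha\cap\supp\zeta$. Let $y_{\alpha,\eps}$ be the height of $R_\eps\bu_0$. By~\eqref{eq:two}, we have $\|y_{\alpha,\eps}-y_\alpha\|_{H^1}\le C\eps^{1/2}$ and $\|(\nabla y_\alpha)\circ T_\alpha-\nabla y_\alpha\|_{L^2}\le C\eps^{1/2}$. Since $\int\nabla\varrho=0$, for a.a.\ $x\in O\cap\Omega_\alpha$,
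\[
(\nabla^2G_\alpha)(x+\eps X_\alpha(x))=-\frac1\eps\int\big(\nabla y_\alpha(T_\alpha x)-\nabla y_\alpha(x)\big)\otimes\nabla\varrho(z)\dd z.
\]
Therefore $\|\zeta y_{\alpha,\eps}\|_{H^2(\Omega_\alpha)}\le C\eps^{-1/2}$. Extend $\zeta y_\alpha$ by (F1) and multiply by a cut-off. For every small $\eps$, the resulting function $Y$ is the sum of a term of $H^1$ norm at most $C\eps^{1/2}$ and a term of $H^2$ norm at most $C\eps^{-1/2}$. Thus $\|Y^j\|_{L^2}\le C(2^{-j}\eps^{1/2}+2^{-2j}\eps^{-1/2})$, and we take $\eps=c2^{-j}$.

$(b)$ It suffices to treat small $s$. If $T_\alpha x$ lies above $\supp\eta$ and $\eps$ is small, then $\chi_\alpha(x)=1$, so that $\dist(T_\alpha x,\partial\Omega_\alpha)\ge r\eps$ by Lemma~\ref{lem:fields}$(b)$. For $\eps=2s/r$, the part of the layer above $\supp\eta$ is therefore contained in $\Omega_\alpha\setminus T_\alpha\Omega_\alpha$. The layer has volume at most $Cs$, and $\partial_3(\eta y_\alpha)=\eta\,(1+e_{33}(\bu_0^{(\alpha)}))$. The claim follows from~\eqref{eq:two}.
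\end{proof}

\section{Construction of Separating Interfaces. Part~I}\label{sec:I}

We look for $\psi\in L^2(\R^2)$ such that
\begin{equation}\label{eq:between}
\psi\le\eta y_1\ \text{ a.e.\ in }\Omega_1,\qquad \psi\ge\eta y_2\ \text{ a.e.\ in }\Omega_2.
\end{equation}
We measure its curvature at scale $\eps$ by the norm
\[
\|\psi\|_\eps=\big\|\big(\eps+\min\{1,\eps^2|k|^2\}\big)\hat\psi(k)\big\|_{L^2(\R^2)},
\]
where $\hat\psi$ is the Fourier transform. For $|h|\le s$, define
\[
D_{h,s}Y(\xi)=\sup\{|Y(\xi+h,t')-Y(\xi,t)|;\ t,t'\in\R,\ |t-t'|\le s\}.
\]
On functions of three variables, $\delta_h^2$ acts in $\xi$.

\begin{lemma}\label{lem:osc}
Let $Y\in B^{3/2}_{2,\infty}(\R^3)$, let $P$ be a planar Lipschitz domain, and let $\Sigma_s=\{\xi;\ \dist(\xi,\partial P)\le s\}$. For $|h|\le s\le1/2$,
\[
\|D_{h,s}Y\|_{L^2(\R^2)}\le Cs|\log s|,\qquad \|D_{h,s}Y\|_{L^2(\Sigma_s)}\le Cs,\qquad \|(\delta_h^2Y)^\sharp\|_{L^2(\R^2)}\le C|h|.
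\]
\end{lemma}
\begin{proof}
We have $\|\nabla^lY^j\|_{L^2}\le C2^{j(l-3/2)}$. By~\eqref{eq:sharp}, it follows that $\|(\nabla^lY^j)^\sharp\|_{L^2}\le C2^{j(l-1)}$ for $l=0,1,2$. The third norm in the statement is thus at most $C\sum_j\min\{|h|^22^j,2^{-j}\}\le C|h|$.

The terms with $2^j>1/s$ contribute at most $2\sum\|(Y^j)^\sharp\|_{L^2}\le Cs$ to the first two norms. For the other terms we use
\begin{equation}\label{eq:low}
D_{h,s}Y^j(\xi)\le s(\nabla Y^j)^\sharp(\xi)+s\int_0^1(\nabla Y^j)^\sharp(\xi+\theta h)\dd\theta.
\end{equation}
There are $O(|\log s|)$ of them, which proves the first estimate.

The set $\Sigma_s$ is the union of a bounded number of sets, each of which meets every line of some fixed direction in length at most $Cs$. The one-dimensional inequality preceding~\eqref{eq:sharp}, applied on these lines, gives $\|F\|_{L^2(\Sigma_{2s}\times\R)}^2\le Cs\|F\|_{L^2}\|\nabla F\|_{L^2}$ for $F\in H^1(\R^3)$. We apply this to $\nabla Y^j$ and $\nabla^2Y^j$, and obtain from~\eqref{eq:sharp} that
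\[
\|(\nabla Y^j)^\sharp\|_{L^2(\Sigma_{2s})}\le C(2^js)^{1/2}.
\]
The sum of these numbers over $2^j\le1/s$ is bounded. The second estimate now follows from~\eqref{eq:low}.
\end{proof}

\begin{lemma}\label{lem:insI}
For every small $\eps>0$ there is $\psi$ satisfying~\eqref{eq:between} and $\|\psi\|_\eps\le C\eps|\log\eps|$.
\end{lemma}
\begin{proof}
It suffices to solve~\eqref{eq:between} with $\eta_i$ in place of $\eta$, and to add the solutions. Fix $i$, and let $Y_\alpha\in B^{3/2}_{2,\infty}(\R^3)$ extend $\eta_iy_\alpha$, with support above $B_i$.

$(i)$ \emph{Two obstacles with one-sided bounds.} Set $G=Y_1^\sharp+Y_2^\sharp\in L^2(\R^2)$ and
\[
\ell(\xi)=\min\Big\{G(\xi),\inf_{t\in I_1(\xi)}Y_1(\xi,t)\Big\},\qquad m(\xi)=\max\Big\{-G(\xi),\sup_{t\in I_2(\xi)}Y_2(\xi,t)\Big\},
\]
where $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Since $\bu_0\in\U$, we have $-G\le m\le\ell\le G$. Let $h$ belong to the disc $K_\eps$ of centre $\eps d_i$ and radius $\eps r$. Put $s=(L+|d_i|+r)\eps$ and $D_h=D_{h,s}Y_1+D_{h,s}Y_2$. We claim that, for a.a.\ $\xi\in\R^2$,
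\begin{equation}\label{eq:onesided}
\ell(\xi+h)\le\ell(\xi)+D_h(\xi),\qquad m(\xi+h)\ge m(\xi)-D_h(\xi).
\end{equation}
If $\ell(\xi)=G(\xi)$, the first inequality follows from $G(\xi+h)\le G(\xi)+D_h(\xi)$. Otherwise $\xi\in B_i\cap P_1$. For every $t\in I_1(\xi)$, Lemma~\ref{lem:fields}$(a)$ then gives $t'\in I_1(\xi+h)$ with $|t-t'|\le s$. Hence $\ell(\xi+h)\le Y_1(\xi,t)+D_h(\xi)$, and we take the infimum in $t$. The second inequality is symmetric.

$(ii)$ \emph{A fixed point between the obstacles.} Let $S\phi(\xi)$ and $\overline D(\xi)$ be the averages of $\phi(\xi+h)$ and $D_h(\xi)$ over $h\in K_\eps$. The map
\[
\phi\mapsto\max\{m,\min\{\ell,(1-\eps)S\phi\}\}
\]
is a contraction of $L^2(\R^2)$. Its fixed point $\psi$ satisfies $m\le\psi\le\ell$, which gives the required inequalities. Where $\psi<(1-\eps)S\psi$, we have $\psi=\ell$, so that by~\eqref{eq:onesided}
\[
0<(1-\eps)S\psi-\psi\le(1-\eps)S\ell-\ell\le\overline D+\eps G.
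\]
Where $\psi>(1-\eps)S\psi$, we have $\psi=m$ and the symmetric bound holds. Lemma~\ref{lem:osc} now gives
\[
\|\psi-(1-\eps)S\psi\|_{L^2}\le C\eps|\log\eps|.
\]

$(iii)$ \emph{Conclusion.} The Fourier multiplier of $S$ has the same modulus as that of the average over the centred disc of radius $\eps r$. This modulus is at most $1-c\min\{1,\eps^2|k|^2\}$. For $\eps\le1/2$, the multiplier of $I-(1-\eps)S$ therefore has modulus at least $\eps+\frac c2\min\{1,\eps^2|k|^2\}$. Plancherel's theorem completes the proof.
\end{proof}

\section{Construction of Separating Interfaces. Part~II}\label{sec:II}

The logarithm in Lemma~\ref{lem:insI} comes from first differences. For slabs, we use first differences only near $\partial P_\alpha$, where Lemma~\ref{lem:osc} has no logarithm, and second differences elsewhere. An infimum inherits only upper bounds on second differences. The next lemma shows that these are enough.

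\begin{lemma}\label{lem:one}
Let $P$ be $\R^2$ or a planar Lipschitz domain. If $F\in L^2(P)$ and, for some $M$ and all $h\in\R^2$,
\[
\|\{\delta_h^2F\}^+\|_{L^2(P^h)}+\|\delta_h^2F\|_{L^2(P^h\setminus P^{3h})}\le M|h|,
\]
then $F\in\mathcal Z(P)$. In particular, $\{F\}^+\in\mathcal Z(\R^2)$ whenever $F\in\mathcal Z(\R^2)$.
\end{lemma}
\begin{proof}
Let $F_h=\{\delta_h^2F\}^-$ and $n(h)=\|F_h\|_{L^2(P^h)}$. On $P^{2h}$ we have
\[
\delta_{2h}^2F(\xi)=\delta_h^2F(\xi-h)+2\delta_h^2F(\xi)+\delta_h^2F(\xi+h).
\]
Consequently,
\[
\|F_h(\cdot-h)+2F_h+F_h(\cdot+h)\|_{L^2(P^{2h})}\le n(2h)+4M|h|.
\]
The three functions on the left are non-negative. Squaring and dropping the mixed terms shows that the left-hand side is at least $\sqrt6\,\|F_h\|_{L^2(P^{3h})}\ge\sqrt6\,(n(h)-M|h|)$. Thus $n(h)\le n(2h)/\sqrt6+3M|h|$. Since $n$ is bounded and $\sqrt6>2$, iteration gives $n(h)\le3M|h|\sum_{j\ge0}(2/\sqrt6)^j$.

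For the last assertion, note that $\delta_h^2\{F\}^+\ge-|\delta_h^2F|$, and apply the first part to $-\{F\}^+$.
\end{proof}

\begin{lemma}\label{lem:insII}
If both bodies are slabs, there is $\psi\in\mathcal Z(\R^2)$ satisfying~\eqref{eq:between}. It satisfies $\|\psi\|_\eps\le C\eps$.
\end{lemma}
\begin{proof}
Let $Y_\alpha\in B^{3/2}_{2,\infty}(\R^3)$ extend $\eta y_\alpha$. Define $\ell(\xi)=\inf_{I_1(\xi)}Y_1(\xi,\cdot)$ on $P_1$ and $m(\xi)=\sup_{I_2(\xi)}Y_2(\xi,\cdot)$ on $P_2$. These functions are square integrable, and $m\le\ell$ on $\omega$. In the estimates below it suffices to treat small $h$.

$(i)$ \emph{We have $\ell\in\mathcal Z(P_1)$ and $m\in\mathcal Z(P_2)$.} Let $L'\ge3$ be a Lipschitz constant of $a_1$ and $b_1$, let $s=L'|h|$, and let $\xi\in P_1^h$. Given $t\in I_1(\xi)$, let $t'$ be the point of $[a_1(\xi)+2s,b_1(\xi)-2s]$ nearest to $t$. Then $t'\in I_1(\xi\pm h)$, and so
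\[
\ell(\xi+h)+\ell(\xi-h)-2Y_1(\xi,t)\le\delta_h^2Y_1(\xi,t')+2|Y_1(\xi,t')-Y_1(\xi,t)|.
\]
Let $J(\xi)$ be the set of points of $I_1(\xi)$ within distance $2s$ of its ends. Taking the supremum in $t$ gives
\[
\delta_h^2\ell(\xi)\le(\delta_h^2Y_1)^\sharp(\xi)+4s^{1/2}\Big(\int_{J(\xi)}|\partial_3(\eta y_1)|^2\dd t\Big)^{1/2}.
\]
By Lemma~\ref{lem:osc} and Lemma~\ref{lem:reg}$(b)$, the right-hand side has $L^2$ norm at most $C|h|$.

The fibres above $\xi$ and $\xi\pm h$ are at Hausdorff distance at most $s$. Hence $|\delta_h^2\ell|\le D_{h,s}Y_1+D_{-h,s}Y_1$. The set $P_1^h\setminus P_1^{3h}$ lies within distance $s$ of $\partial P_1$, so Lemma~\ref{lem:osc} bounds the $L^2$ norm of $\delta_h^2\ell$ on it by $C|h|$. Lemma~\ref{lem:one} therefore applies to $\ell$. The same argument applies to $-m$.

$(ii)$ \emph{The set $P=P_1\cup P_2$ is a Lipschitz domain.} Projecting Lemma~\ref{lem:fields}$(a)$ gives
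\begin{equation}\label{eq:cone}
\xi+s(d_i+z)\in P_\alpha\quad\text{for }\xi\in\overline P_\alpha\cap B_i,\ z\in\R^2,\ |z|<2r,\ 0<s<r.
\end{equation}
The cone is the same for both values of $\alpha$, so~\eqref{eq:cone} also holds with $P$ in place of $P_\alpha$. Near a point of $\partial P\cap B_i$, the set $P$ is therefore a Lipschitz epigraph in the direction $d_i$. Near any other boundary point it coincides with $P_1$ or $P_2$. It is connected because $\omega\neq\emptyset$.

$(iii)$ \emph{Gluing.} Extend $\ell$ and $m$ to $\bar\ell,\bar m\in\mathcal Z(\R^2)$ by (F2). The function $H=\{\bar m-\bar\ell\}^+$ belongs to $\mathcal Z(\R^2)$ by Lemma~\ref{lem:one}, and it vanishes on $\omega$. If $\dist(\xi,\omega)<s$ and $s$ is small, then~\eqref{eq:cone} shows that $\xi+h_i$ and $\xi+2h_i$ lie in $\omega$ for one of the vectors $h_i=sd_i/r$. For a.a.\ such $\xi$ we have $H(\xi)=\delta_{h_i}^2H(\xi+h_i)$. Hence
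\begin{equation}\label{eq:H}
\|H\|_{L^2(\{\dist(\cdot,\omega)<s\})}\le Cs.
\end{equation}
Define $H_0$ on $P$ by $H_0=0$ on $P_1$ and $H_0=H$ on $P_2$. Let $\xi\in P^h$. If $[\xi-h,\xi+h]$ lies in $P_1$ or in $P_2$, then $|\delta_h^2H_0(\xi)|\le|\delta_h^2H(\xi)|$. Otherwise, by connectedness, the segment meets $\omega$, and each term of $\delta_h^2H_0$ is controlled by~\eqref{eq:H} with $s=3|h|$. Thus $H_0\in\mathcal Z(P)$.

By $(ii)$ and (F2), the function $H_0$ has an extension $\bar H_0\in\mathcal Z(\R^2)$. Then $\psi=\bar\ell+\bar H_0$ equals $\ell$ on $P_1$ and $\max\{\bar\ell,m\}$ on $P_2$, so it satisfies~\eqref{eq:between}. Finally, the average of $(2-2\cos(k\cdot h))^2$ over $|h|\le\eps$ is at least $c\min\{1,\eps^4|k|^4\}$. Plancherel's theorem gives $\|\psi\|_\eps\le C\eps$.
\end{proof}

\section{Rates of Convergence of the Optimal States and Interfaces}\label{sec:rate}

An admissible interface is bounded and constrains each body everywhere, including near its clamped part. We therefore need some control of $\bu_0$ there, away from the contact zone.
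\begin{itemize}
\item[(B)] For each $\alpha$ there is $\zeta\in C^\infty(\R^3)$, equal to $1$ near $\Gamma_\alpha$, such that $\zeta y_\alpha$ belongs to $L^\infty(\Omega_\alpha)$ or to $W^{1,9/4}(\Omega_\alpha)$.
\end{itemize}
This is weaker than the assumption, made in Section~3 of~\cite{LP}, that the deformed bodies stay in a compact set.

\begin{remark}
Condition (B) holds for all forces if, near $\Gamma_\alpha$, the body is a right cylinder with Lipschitz cross-section and $\Gamma_\alpha$ is its end face. To see this, prolong the cylinder slightly and extend $\bu_0^{(\alpha)}$ by zero. Near $\Gamma_\alpha$, let $X_\alpha$ point into the prolonged cylinder, with unit axial component directed towards the added part. Use the maps $T_\alpha x=x+\eps(X_\alpha(x)+z)$ and the competitors $\bu_0^{(\alpha)}\circ T_\alpha+\chi_\alpha(T_\alpha-\mathrm{id})$, which vanish near $\Gamma_\alpha$ if $r<1$. The added part carries no energy, so the proofs of Lemmas~\ref{lem:shift} and~\ref{lem:reg}$(a)$ apply with $\zeta=1$. They give $y_\alpha\in W^{1,p}(\Omega_\alpha)$ for all $p<3$.
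\end{remark}

On $\omega$, define $\ell_0(\xi)=\inf_{I_1(\xi)}y_1(\xi,\cdot)$ and $m_0(\xi)=\sup_{I_2(\xi)}y_2(\xi,\cdot)$. The coincidence set is $\Lambda_0=\{\ell_0=m_0\}$.

\begin{theorem}\label{th:rate}
Assume \textup{(S)}, \textup{(T)} and \textup{(B)}. Let $\mathfrak r(\beta)=\beta^{1/6}$ if both bodies are slabs, and $\mathfrak r(\beta)=\beta^{1/6}|\log\beta|^{1/3}$ otherwise. Then, for $0<\beta\le1/2$, we have $0\le\mathcal G_\beta\le C\mathfrak r(\beta)^2$ and
\[
\|\bu_\beta-\bu_0\|+\beta^{1/2}\|\Delta\psi_\beta\|_{L^2(\kappa)}+\big\|\dist(\psi_\beta,[m_0,\ell_0])\big\|_{L^2(\omega)}\le C\mathfrak r(\beta).
\]
In particular, $\|\psi_\beta-\ell_0\|_{L^2(\Lambda_0)}\le C\mathfrak r(\beta)$.
\end{theorem}
\begin{proof}
Since $\mathcal G_\beta\le-E(\bu_0)$, it suffices to bound $\mathcal G_\beta$ for small $\beta$. We build a competitor for Problem~$\mathscr C_\beta$ depending on a small $\eps>0$. Put $M=1/\eps$. Let $L_\eps=1$ for slabs and $L_\eps=|\log\eps|$ otherwise.

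$(i)$ \emph{Truncation.} Let $\bar\bu$ have the horizontal components of $\bu_0$ and the heights $\max\{y_1,-M\}$ and $\min\{y_2,M\}$. For large $M$ it belongs to $\V$. Put $\bar\bw=\bar\bu-\bu_0$. If $Y\in W^{1,p}(\Omega_\alpha)$ and $2<p<3$, the inequalities of H\"older, Chebyshev and Sobolev give
\[
\int_{\{|Y|>M\}}(|Y|^2+|\nabla Y|^2)\dd x\le C\,|\{|Y|>M\}|^{1-2/p}\le CM^{-3(p-2)/(3-p)}.
\]
With $p=9/4$, condition (B) and Lemma~\ref{lem:reg}$(a)$ yield $\|\bar\bw\|^2\le C\eps$. With $p=12/5$, the same lemma yields $\|\eta\bar\bw\|\le C\eps$. The field $(1-\eta)\bar\bw$ vanishes above $\omega$. Hence $\bu_0\pm(1-\eta)\bar\bw\in\U$, and $E'(\bu_0)[(1-\eta)\bar\bw]=0$. By~\eqref{eq:korn}, we obtain $E(\bar\bu)\le E(\bu_0)+C\eps$.

$(ii)$ \emph{The state.} Set $\bv=R_\eps\bar\bu$. By~\eqref{eq:shift} and the convexity of $E$,
\[
E(\bv)\le E(\bu_0)+C\eps.
\]
The first height of $\bv$ is at least $-M$, and the second is at most $M$.

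$(iii)$ \emph{The interface.} Let $\psi$ be given by Lemma~\ref{lem:insI}, or by Lemma~\ref{lem:insII} for slabs. Define
\[
\bar\psi(\xi)=\int\psi\big(\xi+\eps d(\xi)+\eps\pi z\big)\varrho(z)\dd z.
\]
This is a mollification of $\psi$ at scale $\eps$, composed with a diffeomorphism that is $C^2$-close to the identity. Since $\hat\varrho$ decays rapidly,
\[
\|\bar\psi\|_{H^2(\R^2)}\le C\eps^{-2}\|\psi\|_\eps\le CL_\eps/\eps.
\]
Choose $\zeta_0\in C_c^\infty(N;[0,1])$ equal to $1$ near $Q$. By~\eqref{eq:between}, the function $\psi$ lies between the heights of $\bar\bu$ above $N$. By~\eqref{eq:common}, for small $\eps$ the function $\bar\psi$ lies between the heights of $\bv$ above $\supp\zeta_0$.

The compact sets $\overline P_\alpha\cap\supp(1-\zeta_0)$ are disjoint. Hence there is $\zeta_1\in C_c^\infty(\kappa)$ equal to $-(1-\zeta_0)$ on $\overline P_1$ and to $1-\zeta_0$ on $\overline P_2$. Set
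\[
\phi=\zeta_0\bar\psi+M\zeta_1\in H_0^2(\kappa).
\]
On $P_1$ this is a convex combination of $\bar\psi$ and $-M$, and on $P_2$ it is a convex combination of $\bar\psi$ and $M$. It equals $-M$ on $\pi\Gamma_1$ and $M$ on $\pi\Gamma_2$. Thus $\phi$ is admissible and separates $\bv$, and $\|\Delta\phi\|_{L^2}\le CL_\eps/\eps$.

$(iv)$ \emph{Conclusion.} The competitor $(\bv,\phi)$ gives
\[
\mathcal G_\beta\le C\big(\eps+\beta L_\eps^2\eps^{-2}\big).
\]
The choice $\eps=\mathfrak r(\beta)^2$ yields $\mathcal G_\beta\le C\mathfrak r(\beta)^2$. The bounds for $\bu_\beta-\bu_0$ and $\Delta\psi_\beta$ follow from~\eqref{eq:gap}.

Finally, let $Y_\alpha$ be the extension, given by (F1), of the third component of $\bu_\beta^{(\alpha)}-\bu_0^{(\alpha)}$. Since $\psi_\beta$ separates $\bu_\beta$, we have $m_0-Y_2^\sharp\le\psi_\beta\le\ell_0+Y_1^\sharp$ a.e.\ in $\omega$. By~\eqref{eq:sharp}, $\|Y_\alpha^\sharp\|_{L^2}\le C\|\bu_\beta-\bu_0\|$.
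\end{proof}

\section{Verification of Sharpness on Exactly Solvable Configurations}\label{sec:ex}

In this section we take $\lambda_\alpha=0$ and $\mu_\alpha=1/2$, so that stress and strain coincide. A \emph{modulus} is a non-decreasing function $\varsigma:(0,1]\to(0,\infty)$ that tends to zero at the origin. We first show that the rate for slabs cannot be improved.

\begin{theorem}\label{th:sharp}
Each of the following occurs for some pair of slabs and some smooth forces satisfying \textup{(S)}, \textup{(T)} and \textup{(B)}.
\begin{itemize}
\item[$(a)$] $\|\bu_\beta-\bu_0\|\ge c\beta^{1/6}|\log\beta|^{-7}$ for all small $\beta$.
\item[$(b)$] $\displaystyle\limsup_{\beta\to0}\frac{\|\bu_\beta-\bu_0\|}{\beta^{1/6}\varsigma(\beta)}=\infty$, where $\varsigma$ is any modulus prescribed in advance.
\end{itemize}
Since $\mathcal G_\beta\ge c\|\bu_\beta-\bu_0\|^2$, the rate $\beta^{1/3}$ for $\mathcal G_\beta$ is optimal as well.
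\end{theorem}
\begin{proof}
We press two matching rough faces against each other.

$(i)$ \emph{The configuration.} Let $\nu_j\ge0$ satisfy $\sum_{j\ge1}\nu_j\le1$, and let $g_0\in C_c^\infty((-1,1);[0,1])$ equal $1$ on $[-\frac12,\frac12]$. The function
\[
g(\xi_1)=g_0(\xi_1)\sum_{j\ge1}\nu_j2^{-j}\sin(2^j\xi_1)
\]
is Lipschitz, and $|g|\le1/2$. Take $P_1=(-5,4)\times(0,1)$, $P_2=(-4,5)\times(0,1)$ and
\[
\Omega_1=\{\xi\in P_1,\ 1+g<x_3<3\},\qquad \Omega_2=\{\xi\in P_2,\ -3<x_3<-1+g\}.
\]
The bodies are clamped on the faces $\xi_1=-5$ and $\xi_1=5$, respectively. Condition (S) is clear, and (T) follows from Remark~\ref{rem:T}.

Choose smooth functions $q,\varphi$ of $\xi_1$ with values in $[0,1]$, such that $q=1$ on $[-1,1]$, $\supp q\subset[-2,2]$, $\varphi=1$ on $[-2,2]$ and $\supp\varphi\subset[-3,3]$. Choose a smooth $\gamma$ with $0\le\gamma'\le1/2$, $\gamma(s)=s/2$ for $|s|\le1/2$ and $\gamma'(s)=0$ for $|s|\ge1$. Define $\bu$ by
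\[
u_3^{(1)}=-\varphi-q\,\gamma(x_3-1),\qquad u_3^{(2)}=\varphi-q\,\gamma(x_3+1),\qquad u_2^{(\alpha)}=0,\qquad u_1^{(\alpha)}=-\int_0^{x_3}\partial_1u_3^{(\alpha)}\dd t,
\]
and let $\bm f^{(\alpha)}=-\operatorname{div}\bm e(\bu^{(\alpha)})$.

The strain is diagonal with $e_{22}=0$. The component $e_{11}$ vanishes for $|\xi_1|\le1$ and for $|\xi_1|\ge3$. The component $e_{33}$ vanishes on $x_3=\pm3$ and equals $-q/2$ on the faces $x_3=\pm1+g$. Green's formula gives, for $\bv\in\V$,
\begin{equation}\label{eq:green}
E'(\bu)[\bv]=\frac12\int_\omega q\,[\bv]\dd\xi,\qquad [\bv](\xi):=v_3^{(1)}(\xi,1+g)-v_3^{(2)}(\xi,-1+g).
\end{equation}
The heights of $\bu$ increase with $x_3$. On these two faces they equal $g/2+(1-\varphi)$ and $g/2-(1-\varphi)$. Hence $\bu\in\U$. Every $\bv\in\U$ satisfies $[\bv]\ge-2=[\bu]$ on $\supp q$, so~\eqref{eq:green} shows that $\bu=\bu_0$. In particular, (B) holds.

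$(ii)$ \emph{A Fourier coefficient of the optimal interface.} Put $\bw=\bu_\beta-\bu_0$. Fix a non-negative $\vartheta\in C_c^\infty((-\frac12,\frac12)\times(0,1))$ with integral $1$. Let $n=2^j$ and $\phi=\vartheta\sin(n\xi_1)$. Let $\zeta_1=\{1-n(x_3-1-g)\}^+$ on $\Omega_1$ and $\zeta_2=\{1-n(g-1-x_3)\}^+$ on $\Omega_2$. Consider the vertical field $\bv$ with
\[
v_3^{(1)}=\zeta_1\phi+(1-\zeta_1)\vartheta,\qquad v_3^{(2)}=\zeta_2\phi-(1-\zeta_2)\vartheta.
\]
It satisfies $v_3^{(2)}\le\phi\le v_3^{(1)}$, $[\bv]=0$ and $\|\bv\|\le Cn^{1/2}$. For $s\ge0$, the pair $(\bu_\beta+s\bv,\psi_\beta+s\phi)$ is a competitor in Problem~$\mathscr C_\beta$. Differentiating at $s=0$ and using~\eqref{eq:green}, we find
\[
\mathcal A(\bw,\bv)+\beta\int_\kappa\Delta\psi_\beta\,\Delta\phi\dd\xi\ge0.
\]
The same argument applies with $-\phi$ in place of $\phi$. For $\Phi=n^{-4}\Delta^2\phi$, this gives
\begin{equation}\label{eq:coef}
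\Big|\int\psi_\beta\Phi\dd\xi\Big|\le Cn^{-7/2}\beta^{-1}\|\bw\|.
\end{equation}

$(iii)$ \emph{Comparison with the contact surface.} We have $\Phi=\vartheta_1\sin(n\xi_1)+\vartheta_2\cos(n\xi_1)$, where $\vartheta_1-\vartheta$ and $\vartheta_2$ are supported in $\supp\vartheta$ and are $O(1/n)$ in $C^2$. Since $|2^i-n|\ge n/2$ for $i\ne j$, two integrations by parts give
\[
\int g\,\Phi\dd\xi=\frac{\nu_j}{2n}+O(n^{-2}).
\]
One integration by parts, followed by interpolation between $L^2$ and $H^1$, gives $|\int F\Phi|\le Cn^{-1/2}\|F\|_{H^{1/2}(\omega)}$. We apply this to the trace $F(\xi)=w_3^{(2)}(\xi,-1+g)$, whose $H^{1/2}$ norm is at most $C\|\bw\|$. Since $\psi_\beta$ separates $\bu_\beta$,
\[
0\le\psi_\beta-g/2-F\le[\bw]\quad\text{on }\supp\vartheta.
\]
Moreover, $q[\bw]\ge0$, and $\int_\omega q[\bw]\le2\mathcal G_\beta\le C\beta^{1/3}$ by~\eqref{eq:green}, \eqref{eq:gap} and Theorem~\ref{th:rate}. Integrating $\psi_\beta-g/2-F$ against $\Phi$ and using~\eqref{eq:coef}, we obtain
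\[
\frac{\nu_j}n\le C_1\Big(\big(n^{-7/2}\beta^{-1}+n^{-1/2}\big)\|\bw\|+\beta^{1/3}+n^{-2}\Big),
\]
with $C_1\ge1$ independent of $j$ and $\beta$.

$(iv)$ \emph{Choice of the coefficients.} Suppose that
\begin{equation}\label{eq:window}
n\nu_j\ge4C_1\qquad\text{and}\qquad\frac{\nu_j}{32C_1n}\le\beta^{1/3}\le\frac{\nu_j}{4C_1n}.
\end{equation}
Then the last two terms above can be absorbed, and $n^3\beta\le1$. Therefore
\[
\|\bw\|\ge c\,\nu_jn^{5/2}\beta\ge c\,\nu_j^{7/2}\beta^{1/6}.
\]
For $(a)$, take $\nu_j=1/(2j^2)$. Consecutive values of $\nu_j2^{-j}$ differ by a factor of at most $8$. Hence every small $\beta$ satisfies~\eqref{eq:window} for some $j\le C|\log\beta|$, and $(a)$ follows.

For $(b)$, take $\nu_j=\max\{\varsigma(8^{-j})^{1/7},2^{-j/2}\}$ on an infinite set of indices sparse enough that $\sum\nu_j\le1$, and $\nu_j=0$ elsewhere. For large $j$ in this set, choose $\beta$ as in~\eqref{eq:window}. Then $\beta\le8^{-j}$, so that $\|\bw\|\ge c\,\varsigma(\beta)^{1/2}\beta^{1/6}$.
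\end{proof}

Our last result shows that (T) cannot be dropped from Theorem~\ref{th:cons} or from Theorem~\ref{th:rate}.

\begin{theorem}\label{th:counter}
Each of the following occurs for some pair of vertical prisms and some smooth forces such that \textup{(S)} holds and $\bu_0$ is smooth.
\begin{itemize}
\item[$(a)$] There is no sequence $\beta_n\to0$ along which $\bu_{\beta_n}$ converges weakly to $\bu_0$. In particular, $\U_*\ne\U$.
\item[$(b)$] $\bu_\beta\to\bu_0$ in $\V$, but $\|\bu_\beta-\bu_0\|\ge\varsigma(\beta)$ for all small $\beta$, where $\varsigma$ is any modulus prescribed in advance.
\end{itemize}
\end{theorem}
\begin{proof}
Let $g$ be Lipschitz on $[1,4]$, with $0\le g\le1/2$ on $[1,3]$ and $g(s)=(3-s)/2$ on $[3,4]$. Set
\[
P_1=\{1<\xi_1<4,\ g(\xi_1)<\xi_2<1\},\qquad P_2=(0,5)\times(-1,0).
\]
Let $\Omega_1=P_1\times(1,2)$ be clamped on $\xi_2=1$, and let $\Omega_2=P_2\times(-2,-1)$ be clamped on $\xi_1=0$. The overlap $\omega$ is a triangle contained in $[3,4]\times[-\frac12,0]$, so (S) holds.

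Take $\varphi\in C_c^\infty(1,3)$ equal to $5$ on $[\frac32,\frac52]$, and set
\[
\bu^{(1)}=\bm0,\qquad \bu^{(2)}=(-x_3\varphi'(\xi_1),0,\varphi(\xi_1)),\qquad \bm f^{(\alpha)}=-\operatorname{div}\bm e(\bu^{(\alpha)}).
\]
The only non-zero strain component is $e_{11}=-x_3\varphi''$ in $\Omega_2$, so all tractions vanish and $E'(\bu)=0$. Since $\bu$ vanishes above $\overline\omega$, it belongs to $\U$. Thus $\bu=\bu_0$.

The inequality $\mathcal F_\beta(\bu_\beta)\le0$ and the Sobolev embedding give $\|\psi_\beta\|_{C^{0,1/2}}\le C\|\psi_\beta\|_{H^2}\le C\beta^{-1/2}$. Let $J_\beta=\{s\in[\frac32,\frac52];\ g(s)\le\beta^2\}$. For small $\beta$ and $s\in J_\beta$, we have $|\psi_\beta(s,g(s))-\psi_\beta(s,0)|\le1/2$. Put $\bw=\bu_\beta-\bu_0$, and take the traces of the separation inequalities on the walls $\xi_2=g(\xi_1)$ of $\Omega_1$ and $\xi_2=0$ of $\Omega_2$. We obtain
\begin{equation}\label{eq:wall}
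w_3^{(1)}(s,g(s),t)-w_3^{(2)}(s,0,-t)\ge5-2t-\tfrac12\ge\tfrac12\quad\text{for a.a.\ }(s,t)\in J_\beta\times(1,2).
\end{equation}

$(a)$ Take $g=0$ on $[1,3]$. Then $J_\beta=[\frac32,\frac52]$ for all $\beta$. The integral of the left-hand side of~\eqref{eq:wall} is a fixed continuous linear functional of $\bw$, and it is at least $1/2$. This excludes weak convergence, and Theorem~\ref{th:limit} gives $\bu_0\notin\U_*$.

$(b)$ For $s>0$, let $\gamma(s)=\min\{1,\inf\{\beta^2;\ \varsigma(\beta)\ge s\}\}$. This function is positive and non-decreasing. Choose $g$ positive on $[1,3)\setminus\{2\}$, with $g(2+s)=\int_0^{|s|}\gamma$ for $|s|\le1/2$. Then $Q=\overline\omega\cup\{(2,0)\}$. Segments have zero capacity in $\R^3$, so $\bu_0\in\U_*$, and $\bu_\beta\to\bu_0$ by Theorem~\ref{th:limit}.

For small $\beta$, the set $J_\beta$ contains $[2-\varsigma(\beta),2+\varsigma(\beta)]$. By~\eqref{eq:wall} and the trace inequality, $\|\bw\|\ge c\,\varsigma(\beta)^{1/2}$. This exceeds $\varsigma(\beta)$ for small $\beta$.
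\end{proof}

\begin{remark}
The prisms in part $(a)$ satisfy all the hypotheses of~\cite{LP}, including the vertical graph condition. The recovery sequence of~\cite{LP} extends an interface from $\overline\omega$ to $P_1\setminus\omega$ and to $P_2\setminus\omega$, treating these two regions independently. In our example their closures share a segment, and the continuity of the interface across it forces the additional constraint in~\eqref{eq:Ustar}.
\end{remark}

\section*{Conclusions and Commentary}

The optimal states always converge strongly, and their limit solves a contact problem posed above the intersection of the closed projections of the bodies. Under (S) and (T) this is the intended problem. Adding (B), the error in the energy norm is of order $\beta^{1/6}$, up to a logarithm that is absent for slabs, and the exponent is optimal. We have not determined whether the logarithm is needed for other bodies, or whether (B) can be omitted. Our lower bound uses rough contact faces, so it leaves room for faster convergence when the bodies are smooth or convex.

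\end{document}
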